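# Envy-Freeness Beyond Neutral Priors: A Birthday Bound for Independent Monotone Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when $m$ indivisible items can be divided without envy among $n$ agents with random, non-additive valuations. Work on this question assumes that each agent's prior is *neutral*, that is, invariant under renaming the items. The standard Bayesian model, with arbitrary independent priors, was set aside because a single item may then determine everybody's choice.

We prove that, for monotone valuations, such pivotal items are the only obstruction. Place the items on a line. Suppose that the agents are independent and that, in every fixed partition into intervals, moving one item changes an agent's favorite bundle with probability at most $\eta\le 1/(n-1)$. Then an envy-free allocation into intervals exists with probability at least
$$(1-\eta)(1-2\eta)\cdots(1-(n-1)\eta).$$
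This bound does not depend on $m$, and it is attained whenever $1/\eta$ is an integer. It needs no symmetry among items, no independence across items, and no divisibility. For arbitrary valuations, we prove a similar bound, with swaps in place of moves, when $n$ is a prime power dividing $m$. The main tool is a sharp version of Sperner's lemma in which labels are randomly erased.

## 1 Introduction

A set $\mathcal M$ of $m$ indivisible items is to be divided among a set $\mathcal N$ of $n$ agents, and agent $i$ values a bundle $S$ at $v_i(S)$. An allocation is *envy-free* if nobody would rather have someone else's bundle. One contested item is enough to rule out such an allocation, so no worst-case guarantee is possible.

Random instances behave better. For additive valuations with i.i.d. item values, envy-free allocations exist with high probability once there are enough items [DGK+14, MS20, MS21, BG22]. Benadè, Halpern, Psomas and Verma [BHPV24] asked what happens beyond additivity. They first examined the usual models of Bayesian mechanism design: valuations drawn from an arbitrary distribution, and valuations over independent items [RW18]. Both allow one item to outweigh all the others. They therefore turned to a neutral model, in which each agent applies an independent, uniformly random renaming to the items of a worst-case valuation. In that model, envy-free allocations exist with high probability when $m$ is a large multiple of $n$ [BHPV24, Man26].

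Neutrality is a strong assumption. It requires that, before the draw, a house and a chair be interchangeable. Our aim is to understand envy-freeness in the Bayesian model itself.

### 1.1 Our Contribution

**The model.** Each $v_i$ is drawn independently from an arbitrary prior $\mathcal D_i$. We summarize a prior by one number. Put the items on a line, fix a partition into $n$ intervals, and move one item so that the bundles remain intervals. The *pivot probability* $\eta_i$ is the largest probability, over all such fixed moves, that agent $i$'s favorite bundle changes. An item that surely outweighs all the others gives $\eta_i=1$. For monotone valuations, $\eta_i$ is small exactly when moving one item barely changes the probability that any given bundle is chosen (Observation 1).

**EF allocations under monotone valuations.** Theorem 1 shows that, for independent monotone valuations, an envy-free allocation into intervals exists with probability at least
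$$\prod_{i=2}^n\bigl(1-(i-1)\eta_i\bigr)_+\;\ge\;1-\binom n2\max_{i\ge2}\eta_i ,$$
where $x_+=\max(x,0)$. Thus, if envy-freeness fails with probability $\delta$, then some item, which can be named before the valuations are drawn, is pivotal for some agent with probability at least $\delta/\binom n2$. Agent 1 may be worst-case. The product is attained by agents who each want a single random item, as in the birthday example of [BHPV24].

Two natural arguments fail to prove this. One cannot fix a partition in advance: identically distributed agents without ties choose distinct bundles from it with probability at most $n!/n^n$. Nor can one simply round an envy-free division of a cake. Its cuts depend on the valuations and may fall exactly where an agent is indifferent, whereas $\eta_i$ only concerns fixed cuts.

Instead, we let each agent erase her label in Sperner's lemma wherever rounding could change her choice. Lemma 1 states that if each label of agent $i$ survives with probability at least $\alpha_i$, then a fully labeled simplex survives with probability at least $\prod_i\alpha_i$. The size of the triangulation does not matter, and neither do correlations among one agent's labels. To prove this, we combine a determinant form of Sperner's lemma with interpolation, and show that no nonzero polynomial of low degree vanishes on all successful profiles.

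**EF allocations under arbitrary valuations.** If items can be chores, or if agents care mostly about how many items they get, moving an item can be pivotal with large probability. It is then more natural to *swap* items between bundles of equal size. Theorem 2 shows that, when $n$ is a prime power dividing $m$ and every fixed swap is pivotal with probability at most $\zeta$, an envy-free allocation exists with probability at least $1-(n-1)^3\zeta$. The valuations may be arbitrary set functions.

**Three concrete models.** Section 5 verifies the hypotheses in three settings.

- *Smoothed valuations.* Take worst-case monotone valuations with marginals at most 1; they may all be identical. Add independent noise in $[0,1]$, of variance at least $\sigma^2$, for each agent and item. Envy-freeness fails with probability $O(n^{5/2}/(\sigma^2\sqrt m))$.
- *Random renaming without divisibility.* In the model of [BHPV24], suppose that each valuation is monotone and ignores at least $z$ items. For every $m$, envy-freeness fails with probability $O(n^{5/2}/\sqrt z)$.
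- *Cake cutting.* In the worst case, no finite protocol finds a connected envy-free division among three agents [Str08]. For independent, continuous, non-negative valuations that almost surely have a unique favorite in each fixed division, a simple protocol finds one almost surely, for every $n$.

### 1.2 Related Work

Dickerson et al. [DGK+14] began the study of envy-freeness for random additive valuations. Manurangsi and Suksompong [MS20, MS21] determined the thresholds for i.i.d. values, and Bai and Gölz [BG22] allowed agent-specific distributions. Additive models that are not neutral include the smoothed utilities of Bai et al. [BFGP22] and the non-identical items of Kale et al. [KKG25]. In the i.i.d. additive model, the specialized results need far fewer items than our general bounds do.

The closest work concerns random renaming with $n\mid m$. Benadè et al. [BHPV24] treated two arbitrary valuations, and any number of order-consistent ones. Manurangsi [Man26] treated arbitrary valuations for every $n$, with failure probability $O(n^2/m^{1/180})$. These proofs rely on the symmetry of the prior. Our theorems do not subsume them, since a neutral prior can have a large pivot probability. We know of no earlier existence theorem for general non-neutral priors over non-additive valuations.

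Connected envy-free divisions of a cake always exist [Str80]. The proof by Sperner's lemma with agent-owned vertices is due to Simmons and Su [Su99]. Bilò et al. [BCF+22] and Igarashi [Iga23] adapted it to items on a line, obtaining envy-freeness up to two items and up to one item. For additive valuations and disconnected pieces of cake, Chèze [Chè20] analyzed random and smoothed instances, and Mackenzie and Suzuki [MSu26] obtained a polynomial expected number of queries.

Several of our ingredients are known. The determinant identity in Section 3.1 is the volume proof of Sperner's lemma of McLennan and Tourky [MT08]; Meunier and Zerbib [MZ19] used such determinants for cake division. The product bound in Lemma 1, and the use of a dimension count, parallel the optimal fractional Helly theorem of Kalai [Kal84] and its colorful version by Bulavka, Goodarzi and Tancer [BGT21]. Section 4 uses the equivariant obstruction behind the topological Tverberg theorem. Prime powers arise in a similar way in the work of Avvakumov and Karasev [AK21].

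## 2 Preliminaries

Let $\mathcal N=[n]$ with $n\ge2$, and let $\mathcal M=[m]$. The order of the items is arbitrary but fixed. A valuation $v:2^{\mathcal M}\to\mathbb R$ has $v(\emptyset)=0$. It is *monotone* if $S\subseteq T$ implies $v(S)\le v(T)$. Throughout, the random valuations $v_1,\dots,v_n$ are mutually independent.

A *partition* $A=(A_1,\dots,A_n)$ divides all items into $n$ possibly empty bundles. It is *connected* if the bundles are consecutive intervals, listed from left to right, and *balanced* if they have equal size. An index $j$ is a *favorite* of agent $i$ in $A$ if it maximizes $v_i(A_j)$. We write $c_i(A)$ for her smallest favorite index.

**Definition 1 (Envy-freeness).** An *allocation* is a partition together with a matching of agents to bundles. It is *envy-free (EF)* if every agent is matched to one of her favorites.

**Definition 2 (Pivot probability).** Two partitions are *adjacent* if exactly one item lies in different bundles in the two. The pivot probability $\eta_i$ is the maximum of $\Pr[c_i(A)\ne c_i(A')]$ over adjacent connected partitions $A,A'$.

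**Observation 1.** *Let $\theta_i$ be the maximum of $|\Pr[c_i(A)=j]-\Pr[c_i(A')=j]|$ over the same pairs and over $j\in[n]$. If $v_i$ is monotone, then $\theta_i\le\eta_i\le2\theta_i$.*

*Proof.* The first inequality is immediate. Suppose that the item moves from bundle $j$ to bundle $l$. By monotonicity, $c_i$ can only change by leaving $j$ or by entering $l$, and it can neither enter $j$ nor leave $l$. So each of the two possible events has probability at most $\theta_i$. ∎

Let $\Delta=\{x\in\mathbb R^n_{\ge0}:\sum_jx_j=1\}$, let $e_1,\dots,e_n$ be its corners, and let $\operatorname{supp}(x)=\{j:x_j\neq0\}$. We identify a connected partition $A$ with the point $(|A_1|,\dots,|A_n|)/m$. A *grid subdivision* is a polytopal subdivision of $\Delta$ all of whose vertices are connected partitions.

**Definition 3 (Decisiveness).** An agent is *decisive* on a cell of a grid subdivision if a single index is a favorite of hers at every vertex of the cell.

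One grid subdivision is *Kuhn's triangulation* [Kuh60]. The $n$ vertices of each of its maximal simplices can be listed so that each step advances one cut by one item, and each cut advances exactly once.

## 3 Monotone Valuations

Our main result is the following.

**Theorem 1.** *Let $v_1,\dots,v_n$ be independent, with pivot probabilities $\eta_1,\dots,\eta_n$.*

*(a) If the valuations are monotone, then*
$$\Pr[\text{a connected EF allocation exists}]\ \ge\ \prod_{i=2}^n\bigl(1-(i-1)\eta_i\bigr)_+ .$$

*(b) For all integers $1\le k_1\le\dots\le k_n\le m$, there are priors over monotone additive valuations with $\eta_i=1/k_i$ for which the probability that any EF allocation exists equals this product.*

*(c) If the valuations are non-negative but not necessarily monotone, then a connected EF allocation exists with probability at least $\prod_{i=2}^n(1-(n-1)\eta_i)_+$.*

The proof has three steps. The first concerns labelings only. Fix a triangulation of $\Delta$ whose vertices are split into classes $Y_1,\dots,Y_n$, so that every maximal simplex has the form $\tau=(y_1,\dots,y_n)$ with $y_i\in Y_i$. A *partial labeling* of $Y_i$ gives each $y\in Y_i$ either a label in $\operatorname{supp}(y)$ or the erasure symbol $\bot$.

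**Lemma 1 (Sperner's lemma with erasures).** *Let $\lambda_1,\dots,\lambda_n$ be independent random partial labelings of $Y_1,\dots,Y_n$. Suppose that $\Pr[\lambda_i(y)\ne\bot]\ge\alpha_i\ge 0$ for every $i$ and every $y\in Y_i$. Then, with probability at least $\prod_i\alpha_i$, some maximal simplex satisfies $\{\lambda_1(y_1),\dots,\lambda_n(y_n)\}=[n]$.*

The second step translates this into fair division.

**Lemma 2.** *Fix a grid subdivision, and let the valuations be non-negative. Suppose that agent $i$ is decisive on each cell of dimension $i-1$ with probability at least $\alpha_i\ge0$. Then a connected EF allocation exists with probability at least $\prod_i\alpha_i$.*

The third step supplies a subdivision that gives the exact constants.

**Lemma 3.** *There is a grid subdivision in which an agent $i$ with a monotone valuation is decisive on each cell of dimension $d$ with probability at least $1-d\eta_i$.*

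*Proof of Theorem 1.* Part (a) follows from Lemmas 2 and 3.

For (c), apply Lemma 2 to Kuhn's triangulation. Every cell lies in a maximal simplex, whose vertices form a path of $n-1$ steps between adjacent partitions. So agent $i$ is decisive with probability at least $1-(n-1)\eta_i$. Agent 1 is always decisive on a cell of dimension 0.

For (b), let agent $i$ draw an item $g_i$ uniformly from $[k_i]$, and set $v_i(S)=\mathbb I[g_i\in S]$. Her favorite changes exactly when $g_i$ moves, so $\eta_i=1/k_i$. An EF allocation requires $g_1,\dots,g_n$ to be distinct. This has probability $\prod_i(1-(i-1)/k_i)_+$, which matches (a). ∎

Sections 3.1–3.3 prove the three lemmas.

### 3.1 Sperner's lemma survives erasures: The proof of Lemma 1

For a maximal simplex $\tau=(y_1,\dots,y_n)$, let $\epsilon_\tau$ be the sign of $\det[y_1,\dots,y_n]$.

**Claim 1.** *Assign to each vertex $y$ a vector $f(y)\in\mathbb R^n$ with $\operatorname{supp}(f(y))\subseteq\operatorname{supp}(y)$. Suppose that the coordinates of $f(y)$ sum to $s_i$ for every $y\in Y_i$. Then*
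$$\sum_{\tau=(y_1,\dots,y_n)}\epsilon_\tau\det[f(y_1),\dots,f(y_n)]=s_1s_2\cdots s_n. \tag{1}$$

*Proof.* First let all $s_i=1$. Let $H$ be the affine hull of $\Delta$, and let $\omega$ be its volume form, normalized so that $\int_\Delta\omega=1$. Extend $f$ affinely over each simplex to a map $\Delta\to H$. The left side of (1) equals $\int_\Delta f^*\omega$.

Consider the homotopy $(x,s)\mapsto(1-s)x+sf(x)$. By the support condition, it keeps each facet of $\Delta$ inside that facet's affine hull, on which $\omega$ vanishes. Stokes' theorem on $\Delta\times[0,1]$ therefore gives $\int_\Delta f^*\omega=\int_\Delta\omega=1$.

In general, both sides of (1) are linear in the restriction of $f$ to each $Y_i$. A restriction with $s_i\neq0$ is a multiple of one with sum 1, and a restriction with $s_i=0$ is a difference of two with sum 1. ∎

The vectors in Claim 1 may have negative entries. This is what allows us to use interpolation weights in place of probabilities.

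We may take $\alpha_i=\min_{y\in Y_i}\Pr[\lambda_i(y)\neq\bot]$ and assume that it is positive. There are finitely many partial labelings, and both sides of the desired inequality are continuous in their probabilities. So we may assume that these probabilities are rational. Then there is a set $T\subset\mathbb R$ of $N$ *types*, and a partial labeling $\lambda_{i,t}$ for each $i$ and $t\in T$, such that $\lambda_i=\lambda_{i,t_i}$ for a uniformly random $(t_1,\dots,t_n)\in T^n$. Each $y\in Y_i$ is left unerased by at least $d_i=\alpha_iN$ types.

Call a profile $t\in T^n$ *good* if it yields a fully labeled simplex. We must show that at least $d_1\cdots d_n$ profiles are good.

Suppose not. Let $\mathcal V$ be the space of polynomials in $n$ variables whose degree in the $i$-th variable is less than $d_i$. Its dimension is $d_1\cdots d_n$, so some nonzero $Q\in\mathcal V$ vanishes on all good profiles. Fix $a\in\mathbb R^n$ with $Q(a)\ne0$.

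For each $y\in Y_i$, choose $d_i$ types that do not erase $y$. Lagrange interpolation gives weights $w_y(t)$, supported on these types, such that
$$\sum_{t\in T}w_y(t)\,q(t)=q(a_i)\qquad\text{for every polynomial $q$ of degree less than }d_i. \tag{2}$$
With the convention $e_\bot=0$, define, for $t\in T^n$,
$$\Gamma(t)=\sum_{\tau=(y_1,\dots,y_n)}\epsilon_\tau\Bigl(\prod_{i=1}^nw_{y_i}(t_i)\Bigr)\det\bigl[e_{\lambda_{1,t_1}(y_1)},\dots,e_{\lambda_{n,t_n}(y_n)}\bigr].$$
The determinant is nonzero only if $\tau$ is fully labeled. Hence $\Gamma(t)=0$ unless $t$ is good. We claim that
$$\sum_{t\in T^n}\Gamma(t)P(t)=P(a)\qquad\text{for every }P\in\mathcal V. \tag{3}$$

By linearity, it suffices to consider $P(t)=q_1(t_1)\cdots q_n(t_n)$. For $y\in Y_i$, put
$$f(y)=\sum_{t\in T}w_y(t)\,q_i(t)\,e_{\lambda_{i,t}(y)}.$$
This vector is supported in $\operatorname{supp}(y)$. By (2), its coordinates sum to $q_i(a_i)$, whichever vertex $y\in Y_i$ we take. So Claim 1 applies, and the right side of (1) is $P(a)$. Expanding each determinant on the left side of (1) by multilinearity gives $\sum_t\Gamma(t)P(t)$. This proves (3).

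Now take $P=Q$. Every term on the left of (3) is zero, while the right side is not. This contradiction proves Lemma 1. ∎

### 3.2 Decisive agents admit an EF allocation: The proof of Lemma 2

Take the barycentric subdivision of the grid subdivision, and let $Y_i$ consist of the barycenters of the cells of dimension $i-1$. The maximal simplices correspond to chains of cells $C_1\subset\dots\subset C_n$ with $\dim C_i=i-1$.

Let $y\in Y_i$ be the barycenter of a cell $C$. If agent $i$ is not decisive on $C$, set $\lambda_i(y)=\bot$. Otherwise, let $\lambda_i(y)$ be the smallest index in $\operatorname{supp}(y)$ that is a favorite at every vertex of $C$. Such an index exists. Indeed, if a common favorite lies outside $\operatorname{supp}(y)$, then its bundle is empty at every vertex of $C$. By non-negativity, every index is then a common favorite.

The labeling $\lambda_i$ depends only on $v_i$, so Lemma 1 applies. With probability at least $\prod_i\alpha_i$, some chain $C_1\subset\dots\subset C_n$ receives $n$ distinct labels. The cell $C_1$ is a single connected partition, and it is a vertex of every $C_i$. Each agent's label is therefore one of her favorites in this partition. Matching the agents to their labels gives an EF allocation. ∎

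### 3.3 A short walk certifies decisiveness: The proof of Lemma 3

We use the staircase mixed subdivision (see [San05]), which we describe directly. A *pattern* is a sequence of nonempty sets $L_1,\dots,L_m\subseteq[n]$ with $\max L_g\le\min L_{g+1}$ for all $g<m$.

For $x\in\Delta$, cut $[0,m]$ into consecutive pieces of lengths $mx_1,\dots,mx_n$. Let $x^g\in\Delta$ record how these pieces share $[g-1,g]$. The map $x\mapsto(x^1,\dots,x^m)$ is a bijection onto the union, over all patterns, of the faces $\prod_g\operatorname{conv}\{e_j:j\in L_g\}$ of the product of $m$ copies of $\Delta$. Its inverse is the linear map $\frac1m\sum_gx^g$. The images of these faces therefore form a grid subdivision. The cell of a pattern has dimension $d=\sum_g(|L_g|-1)$. Its vertices are the partitions that put each item $g$ in a bundle from $L_g$.

Fix a cell of dimension $d\geq1$. Let $g_1<\dots<g_r$ be its *floating* items, those with $|L_g|\ge2$. Write $a_s=\min L_{g_s}$ and $b_s=\max L_{g_s}$, so that $a_1<b_1\le a_2<b_2\le\cdots$. For each index $j$, the set $I_j=\{s:j\in L_{g_s}\}$ is an interval with at most two elements. At a vertex of the cell, call bundle $j$ *full* if it holds every $g_s$ with $s\in I_j$, and *bare* if it holds none of them.

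**Claim 2.** *There is a closed walk of $2d$ steps between adjacent vertices of the cell such that, for all $j\ne l$, at some vertex of the walk $j$ is bare and $l$ is full.*

*Proof.* For odd $s$, call $a_s$ *position 0* of $g_s$, and $b_s$ its *position 1*. For even $s$, reverse the two names. Start with all floating items in position 0. In a first sweep, for $s=1,\dots,r$ in turn, move $g_s$ to position 1, visiting each element of $L_{g_s}$ once. In a second sweep, in the same order and manner, move the items back to position 0. This takes $2d$ steps.

Call $j$ *inner* if $j\in L_{g_s}\setminus\{a_s,b_s\}$ for some $s$, in which case $I_j=\{s\}$. Otherwise call it *outer*. Because the names alternate, every outer $j$ has a bit $\beta_j$ such that $j$ is position $\beta_j$ of $g_s$ for all $s\in I_j$. There are three cases.

1. *$l$ is outer, and either $j$ is inner or $\beta_j\ne\beta_l$.* Use the moment when all floating items are in position $\beta_l$.
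2. *Both are outer and $\beta_j=\beta_l$.* Then $I_j$ and $I_l$ are disjoint intervals, so some threshold separates them. When the first sweep reaches this threshold, earlier items are in position 1 and later items are in position 0. In the second sweep the roles are reversed. One of these two moments works.
3. *$l$ is inner, with $I_l=\{s\}$.* Then $l$ is full once in each sweep. An inner $j$ is bare at both moments. If $j$ is outer, then $I_j\setminus\{s\}$ lies on one side of $s$. Its items are all in position 0 at one of the two moments, and all in position 1 at the other. So $j$ is bare at one of them. ∎

Suppose that $c_i$ equals $j$ along the whole walk. By Claim 2, agent $i$ weakly prefers the bare bundle $j$ to the full bundle $l$, for every $l\ne j$. By monotonicity, $j$ is then a favorite at every vertex of the cell.

Hence, if she is not decisive, $c_i$ changes along the walk. The walk is closed, so $c_i$ changes at least twice. The expected number of changes is at most $2d\eta_i$, and Markov's inequality bounds the probability of this event by $d\eta_i$. ∎

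## 4 Arbitrary Valuations

We now allow arbitrary set functions and assume that $m=qn$. Let $\zeta_i$ be the maximum of $\Pr[c_i(A)\ne c_i(A')]$ over balanced partitions $A,A'$ that differ by swapping two items. These partitions need not be connected.

**Theorem 2.** *Let $n$ be a prime power dividing $m$, and let $v_1,\dots,v_n$ be independent and otherwise arbitrary. A balanced EF allocation exists with probability at least*
$$\prod_{i=2}^n\bigl(1-(n-1)^2\zeta_i\bigr)_+\ \ge\ 1-(n-1)^3\max_{i\ge2}\zeta_i.$$

Symmetry among the bundles will replace Sperner's boundary condition. Write $n=p^k$. Index the bundles by the group $G=(\mathbb Z/p)^k$, and the items by $[q]\times G$.

### 4.1 Representing balanced partitions

Let $E$ be the join of $n$ copies of $G$. Its points are formal sums $x_1h_1\oplus\dots\oplus x_nh_n$ with $x\in\Delta$ and $h_j\in G$, where $h_j$ is ignored if $x_j=0$. The space $E$ has dimension $n-1$ and is $(n-2)$-connected. The group $G$ acts freely on it by adding the same element to every $h_j$.

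Subdivide each facet of $E$ by Kuhn's triangulation for $q$ items, and call the resulting complex $\mathcal K$. A vertex of $\mathcal K$ cuts $[q]$ into intervals of sizes $qx_1,\dots,qx_n$. It defines a balanced partition: if $r$ lies in the $j$-th interval, then item $(r,a)$ goes to bundle $a+h_j$. Translating the vertex by $h$ adds $h$ to every bundle index.

Let $X$ be the barycentric subdivision of $\mathcal K$, and let $Y_i$ consist of the barycenters of the faces of dimension $i-1$. Choose one vertex $y$ from each orbit in $Y_i$. Let $\lambda_i(y)$ be an index that is a favorite of agent $i$ at all vertices of the corresponding face, or $\bot$ if there is none. Extend equivariantly, by $\lambda_i(h+y)=h+\lambda_i(y)$, where $h+\bot=\bot$. Every label is then a common favorite on its face. As in Section 3.2, a fully labeled simplex of $X$ gives a balanced EF allocation.

The vertices of a maximal simplex of $\mathcal K$ form a path of $n-1$ steps. Each step permutes the $n$ items of one block $\{r\}\times G$, which takes at most $n-1$ swaps. Therefore
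$$\Pr[\lambda_i(y)=\bot]\le(n-1)^2\zeta_i,\qquad\text{and }\lambda_1\text{ has no erasures}. \tag{4}$$

### 4.2 A determinant identity modulo $p$: The proof of Theorem 2

Let $W=\{w\in\mathbb R^G:\sum_hw_h=0\}$, with $G$ permuting the coordinates. We use the following fact, which is the core of the prime-power case of the topological Tverberg theorem [Öza87, Sar00]; see [dL01] for an exposition.

**Fact 1.** *If $G=(\mathbb Z/p)^k$ acts freely on an $(n-2)$-connected simplicial complex $X$, where $n=p^k$, then the mod $p$ Euler class of the bundle $X\times_GW\to X/G$ is nonzero in $H^{n-1}(X/G;\mathbb F_p)$.*

Let $\mathbb F$ be an infinite field of characteristic $p$.

**Claim 3.** *There are coefficients $\epsilon_\tau\in\mathbb F$, one for each maximal simplex of $X$, such that (1) holds for every equivariant map $f$ from the vertices of $X$ to $\mathbb F^G$ whose coordinates sum to $s_i$ on $Y_i$.*

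*Proof.* By multilinearity, we may assume that all $s_i=1$. Order the vertices of each simplex by their classes, and consider the cochain
$$\omega_f(y_1,\dots,y_n)=\det[f(y_1),\dots,f(y_n)].$$
Translations of $G$ are even permutations if $p$ is odd, and signs are irrelevant if $p=2$. So $\omega_f$ is invariant, and it defines a top-dimensional cochain on $X/G$.

Its cohomology class does not depend on $f$. To see this, let $u_0,\dots,u_n\in\mathbb F^G$ have coordinate sum 1. Adjoining a row of ones to the matrix $[u_0,\dots,u_n]$ gives a singular matrix. Expanding along that row gives the cocycle identity
$$\sum_{j=0}^n(-1)^j\det[u_0,\dots,\widehat{u_j},\dots,u_n]=0.$$
For two maps $f,f'$, the standard prism formula now shows that $\omega_{f'}-\omega_f$ is the coboundary of the invariant cochain
$$(z_1,\dots,z_{n-1})\mapsto\sum_{j=1}^{n-1}(-1)^{j-1}\det[f(z_1),\dots,f(z_j),f'(z_j),\dots,f'(z_{n-1})].$$

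Next, take $f(y)=e_{\lambda(y)}$ for any equivariant labeling $\lambda$ without erasures. Over the reals, the affine extension of $y\mapsto e_{\lambda(y)}-\frac1n\mathbf 1$ is an equivariant map $X\to W$ with no zero on the $(n-2)$-skeleton. The signed number of its zeros in $\tau$ is $\omega_f(\tau)$. Thus $\omega_f$ represents the mod $p$ Euler class. By Fact 1, it takes the value 1 on some $(n-1)$-cycle of $X/G$. Lifting each simplex of this cycle to one simplex of $X$ gives the coefficients $\epsilon_\tau$. ∎

*Proof of Theorem 2.* Repeat the counting argument of Section 3.1 over $\mathbb F$, with Claim 3 in place of Claim 1. The types are now $N$ distinct elements of $\mathbb F$, and all the labelings $\lambda_{i,t}$ are equivariant. A nonzero polynomial still has a nonzero value, because $\mathbb F$ is infinite. The set of types that erase $y$ depends only on the orbit of $y$, so we can choose the weights $w_y$ to be constant on orbits. The map $f$ in the proof of (3) is then equivariant, as Claim 3 requires.

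Hence a fully labeled simplex exists with probability at least $\prod_i\min_{y\in Y_i}\Pr[\lambda_i(y)\ne\bot]$. The theorem follows from (4). ∎

## 5 Three Concrete Models

### 5.1 Smoothed valuations

Fix worst-case valuations $u_1,\dots,u_n$ with $|u_i(S\cup\{g\})-u_i(S)|\le1$ for all $S$ and $g$. Let
$$v_i(S)=u_i(S)+\sum_{g\in S}\xi_{ig},$$
where the $\xi_{ig}\in[0,1]$ are independent and have variance at least $\sigma^2>0$. They need not be identically distributed.

**Corollary 1.** *(a) If the $u_i$ are monotone, a connected EF allocation exists with probability at least $1-25n^{5/2}/(\sigma^2\sqrt m)$.*

*(b) If $n$ is a prime power dividing $m$, then, without monotonicity, a balanced EF allocation exists with probability at least $1-10n^{9/2}/(\sigma\sqrt m)$.*

*Proof.* By the Berry–Esseen inequality, whose constant is less than 1 [She10], a sum of independent $[0,1]$-valued variables with total variance $B^2$ is within Kolmogorov distance $1/B$ of the normal law with the same mean and variance. So, for every interval $I$ and nonempty $S$,
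$$\Pr[v_i(S)\in I]\le\frac{|I|+2}{\sigma\sqrt{|S|}}. \tag{5}$$

(a) We may assume that $m\ge2n$. Fix an agent $i$ and a cell from Section 3.3. Let $B_j$ be the bare bundles. The values $X_j=v_i(B_j)$ are independent. Each bundle can receive at most two floating items, which add at most 4 to its value. So the agent is decisive if the largest $X_j$ exceeds all the others by at least 4.

At most $n-1$ items float, so some $B_j$ has at least $m/(2n)$ items. Since $\mathbb E\xi_{ig}\ge\operatorname{Var}\xi_{ig}$, the noise on this bundle has mean $\mu\ge\sigma^2m/(2n)$ and variance at most $\mu$. By Chebyshev's inequality, $\max_jX_j\ge\sigma^2m/(4n)$ except with probability $8n/(\sigma^2m)$. In that case, a maximizing bundle has at least $s=\sigma^2m/(8n)$ items.

For each $j$ with $|B_j|\ge s$, condition on the other values. By (5), $X_j-\max_{l\ne j}X_l$ lies in $[0,4]$ with probability at most $6/(\sigma\sqrt s)$. So the agent fails to be decisive with probability at most
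$$\frac{8n}{\sigma^2m}+\frac{6n}{\sigma\sqrt s}\le\frac{25n^{3/2}}{\sigma^2\sqrt m}.$$
Lemma 2 completes the proof.

(b) A swap changes the value of each bundle by at most 4. It can change the favorite only if the two best bundles are within 8 of each other. By (5), $\zeta_i\le10n/(\sigma\sqrt{m/n})$. Now apply Theorem 2. ∎

### 5.2 Random renaming without divisibility

In the model of [BHPV24], $v_i(S)=u_i(\pi_i^{-1}(S))$ for a worst-case $u_i$ and an independent uniform permutation $\pi_i$. Divisibility cannot be dropped in general, as $u_i(S)=|S|$ shows. Call an item $g$ *null* for $u_i$ if $u_i(S\cup\{g\})=u_i(S)$ for every $S$. A number of null items that does not grow with $m$ is enough to make the failure probability small.

**Corollary 2.** *If every $u_i$ is monotone and has at least $z\ge1$ null items, then, for every $m$, a connected EF allocation exists after random renaming with probability at least $1-8n^{5/2}/\sqrt z$.*

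The proof bounds the pivot probabilities by a switching argument, and appears in Appendix A.

### 5.3 Connected cake cutting

A valuation on the cake $[0,1]$ is a continuous function $v(a,b)\ge0$ of the endpoints of an interval, with $v(a,a)=0$. It need not be additive or monotone. For a division $x$ into $n$ intervals, let $\gamma_i(x)$ be the difference between agent $i$'s values for her best and second-best pieces.

Consider the following protocol. For $m=2,4,8,\dots$, ask every agent for the value of every interval with endpoints in $\frac1m\mathbb Z$. Stop as soon as these intervals yield an EF division.

**Corollary 3.** *Suppose that the valuations are independent, and that $\Pr[\gamma_i(x)=0]=0$ for every $i$ and every fixed $x$. Then the protocol almost surely stops, with an exactly envy-free connected division.*

*Suppose also that the valuations are $K$-Lipschitz in each endpoint, and that $\Pr[\gamma_i(x)\le t]\le\phi t$ for all $i$, $x$ and $t\geq0$. Then, with probability at least $1-\delta$, the protocol uses $O\bigl(n(1+nK\phi/\delta)^2\bigr)$ queries.*

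*Proof.* Measure the distance between two divisions by the largest displacement of a cut. Let $\rho_i(x,r)$ be the probability that $\gamma_i$ vanishes somewhere within distance $r$ of $x$. By continuity, $\rho_i(x,r)\to0$ as $r\to0$ for each fixed $x$.

This convergence is uniform in $x$. Given $\varepsilon>0$, choose $r_x>0$ with $\rho_i(x,r_x)\le\varepsilon$, and cover the compact space of divisions by finitely many of the balls of radius $r_x/2$. If $r$ is at most the least of these radii, then $\sup_x\rho_i(x,r)\le\varepsilon$.

Treat the $m$ grid intervals as items, and give value 0 to sets that are not intervals. The cells of Kuhn's triangulation have diameter at most $1/m$. If $\gamma_i$ does not vanish on a cell, then by continuity the same piece is best throughout it, so agent $i$ is decisive. By Lemma 2, the grid for $m$ contains no EF division with probability at most $\sum_i\sup_x\rho_i(x,1/m)$. This tends to 0.

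Under the additional assumptions, the value of each piece varies by at most $2K/m$ on a cell. So agent $i$ is decisive whenever $\gamma_i\ge4K/m$ at one fixed vertex. The grid for $m$ therefore fails with probability at most $4nK\phi/m$. The rounds up to $m$ use $O(nm^2)$ queries in total. ∎

## 6 Conclusion

For independent monotone valuations, neutrality can be replaced by the condition that no fixed item is likely to be pivotal, and the birthday instance is then the worst case. The allocation of Theorem 1 can be found without knowing the priors, from $O(nm^2)$ value queries. Searching through all connected partitions takes polynomial time for fixed $n$. We do not know an algorithm whose running time is also polynomial in $n$.

Two existence questions remain. First, Theorem 2 needs $n$ to be a prime power, and we do not know whether it holds for six agents. Second, the theorem of [Man26] covers neutral priors whose pivot probabilities are large. A single condition that explains both that theorem and ours would be valuable.

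## A Omitted Proofs

*Proof of Corollary 2.* We may assume that $z\ge64$, since otherwise the bound is vacuous. A constant valuation has pivot probability 0, so consider an agent whose base valuation $u$ is not constant. Choose a set $Z$ of exactly $z$ null items, and call the remaining items *live*. At least one item is live.

Add $\varepsilon\sum_{g\in S\setminus Z}2^g$ to $u(S)$. For small $\varepsilon>0$, this preserves all strict preferences, so it creates no new EF allocation. Now the valuation strictly increases with each live item, and two sets tie only if they contain the same live items. In particular, every partition has a unique favorite.

Let $v$ be the renamed valuation, and call an item live or null according to its name. We show that its pivot probability is at most $16\sqrt{n/z}$. Theorem 1 then gives the corollary.

For disjoint sets $S,T$ with $T\ne\emptyset$,
$$\Pr[v(S)>v(T)]\le|S|/|T|. \tag{6}$$
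This is clear if $S$ is empty. Otherwise, $T$ contains $\lfloor|T|/|S|\rfloor$ disjoint sets of size $|S|$. These are exchangeable with $S$, and $S$ must strictly beat all of them.

Call $g\in A_j$ *critical* in a partition $A$ if $A_j$ strictly beats every other bundle of $A$, but $A_j\setminus\{g\}$ does not. Suppose that moving $g$ turns $A$ into $A'$ and changes the favorite. Then $g$ is critical in $A$ or in $A'$. Otherwise, the favorites of $A$ and of $A'$ would both be the unique best bundle once $g$ is deleted. So it suffices to show that $\kappa=\Pr[g\text{ is critical in }A]$ is at most $8\sqrt{n/z}$. Let $a=|A_j|$ and $b=m-a$.

*Case 1: $b\le m/\sqrt z$.* A critical $g$ is live, and the complement of $A_j\setminus\{g\}$ then strictly beats $A_j\setminus\{g\}$. Since $b+1\le2m/\sqrt z\le m/2$, inequality (6) gives
$$\kappa\le\frac{b+1}{m-b-1}\le\frac4{\sqrt z}.$$

*Case 2: $b>m/\sqrt z$.* Let $F$ indicate that $j$ is the favorite. If $a\le m/2$, comparing $A_j$ with the largest other bundle in (6) gives $\mathbb EF\le na/b$. If $a>m/2$, comparing it with its complement gives $1-\mathbb EF\le b/a$. In both cases,
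$$\operatorname{Var}F\le4n\,ab/m^2 .$$
Let $R$ be the number of null items outside $A_j$. It is hypergeometric, with
$$\mu=\mathbb ER=zb/m>\sqrt z\qquad\text{and}\qquad\operatorname{Var}R\le z\,ab/m^2\le\mu.$$

A *switch* exchanges the names of a live item in $A_j$ and a null item outside $A_j$. A switch never increases $F$, and it decreases $F$ if the live item is critical. From a given renaming, $(a-z+R)R$ switches lead out, and $(z-R)(b-R)$ switches lead in. The difference of these two numbers is $m(R-\mu)$.

Sum the decrease of $F$ over all renamings and all switches, and divide by $m!$. The $a$ items of $A_j$ are symmetric, so
$$a\,\mathbb E\bigl[R\cdot\mathbb I[g\text{ is critical}]\bigr]\ \le\ m\,\mathbb E[F\cdot(R-\mu)]\ \le\ m\sqrt{\operatorname{Var}F\cdot\operatorname{Var}R}\ \le\ \frac{2ab\sqrt{nz}}{m}.$$
Finally, by Chebyshev's inequality,
$$\kappa\le\Pr[R<\mu/2]+\frac2\mu\cdot\frac{2b\sqrt{nz}}m\le\frac4{\sqrt z}+4\sqrt{\frac nz}\le8\sqrt{\frac nz}.\qquad∎$$
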